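# A short proof of the overlap bound on the asymptotic convergence rate of the EM algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

For mixtures of densities from bell sheltered exponential families, a theorem of Ma and Xu states that the asymptotic convergence rate of the EM algorithm is $o(e^{0.5-\varepsilon})$ as the average overlap $e$ of the components tends to zero. This paper gives a one-page proof, which consists of a matrix identity, two pointwise estimates and Hölder's inequality. The proof yields the stronger bound $o(e^{1-\varepsilon})$, in which the exponent 1 is best possible. We make explicit two assumptions that the original argument uses tacitly, on the underlying measure and on the position of the means, and show that the theorem is false without either of them. The result is also specialized to Gaussian mixtures.

*Keywords:* EM algorithm; Asymptotic convergence rate; Overlap measure; Exponential families; Gaussian mixtures

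## 1. Introduction

Near a maximum of the likelihood, the EM algorithm generally converges linearly, at a rate given by the fraction of missing information [3,5] (see also [4,10]). In a finite mixture the missing data are the component labels. One therefore expects fast convergence when the components overlap little.

Redner and Walker [9] computed the large sample limit of the Jacobian of the EM iteration for mixtures from exponential families. Xu and Jordan [11] found Newton-like behavior for well separated Gaussian components. Ma et al. [8] quantified this by an average overlap measure $e$ and obtained the rate $o(e^{0.5-\varepsilon})$ for Gaussian mixtures. Ma and Xu [7] then extended the bound to bell sheltered exponential families. Overlap measures have also been applied to correct convergence [6] and to mixtures of experts [12]. More recently, Bing et al. [1] bounded the contraction rate for Gaussians with a common covariance matrix in terms of the separation of their means.

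The only proof of the general theorem that we know is the one in [7]. It introduces a separation parameter $\eta$ and treats $\eta\to0$ and $e\to0$ as equivalent. Three lemmas then compare infinitesimals, bound the second moments of the sufficient statistics, and show that $e$ decays faster than every power of $\eta$. Finally, five types of blocks of the Jacobian are estimated in turn.

In the current paper, all the blocks are written as one integral against the overlap, and the integrand is estimated point by point. The parameter $\eta$, the three lemmas and the division into cases are then unnecessary, and the exponent doubles. The ingredients have precedents. The integral formula is the missing information principle [3,5] written for a mixture. Hölder's inequality takes the place of the Cauchy–Schwarz step of [7]. The observation that every point lies in the tail of at least one of any two components underlies Lemma 3 of [7]. Polynomially weighted overlap integrals of Gaussians are also estimated in [2], for a different purpose. The saving here comes from keeping the overlap as a weight in *both* factors of Hölder's inequality. The second factor is then bounded, so there is no diverging quantity to balance against $e$.

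Section 2 sets out the model and the algorithm. In Section 3 we state and prove the main theorem. Section 4 treats Gaussian mixtures, and Section 5 concludes.

## 2. The EM algorithm for exponential family mixtures

### 2.1. The mixture model

Consider a mixture of $K\ge2$ densities with respect to a measure $\mu$ on $R^n$:

$$P(x)=\sum_{i=1}^K\alpha_iP_i(x),\qquad P_i(x)=a_i(\theta_i)^{-1}b_i(x)\exp\big(\theta_i^{\mathrm T}t_i(x)\big),\tag{1}$$

where each statistic $t_i$ is a fixed vector of polynomials. We write $E$ and $E_i$ for expectation under $P$ and $P_i$. The $i$th component is parameterized by $\phi_i=E_i(t_i)$. The covariance matrix $\Pi_i$ of $t_i$ under $P_i$ is assumed nonsingular, and $\Pi_i^{-1}$ is the Fisher information matrix for $\phi_i$. Let $m_i$ and $\Sigma_i$ be the mean vector and covariance matrix of $P_i$, and let $\lambda_i$ be the largest eigenvalue of $\Sigma_i$. Vectors carry the Euclidean norm and matrices the induced norm. Unless stated otherwise, all quantities are evaluated at the true value $\Phi^*$ of the parameter $\Phi=(\alpha_1,\phi_1,\dots,\alpha_K,\phi_K)$.

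As in [7], the components are assumed to be *bell sheltered*:

$$P_i(x)\le w(x)\,\lambda_i^{-c_1}\exp\Big(-\rho\big(\|x-m_i\|/\lambda_i^{\nu}\big)^{c_2}\Big).\tag{2}$$

Here $w$ is a positive polynomial and $c_1,c_2,\rho,\nu$ are positive numbers, all independent of $\Phi^*$. We allow $w,c_1,c_2,\rho$ to vary with $i$.

In [7], $\mu$ is described only as an appropriate measure, and the envelope is integrated against Lebesgue measure (Eq. (42) there). We assume only that

$$\int(1+\|x\|)^{-\kappa}\,\mathrm d\mu<\infty\quad\text{for some }\kappa>0.\tag{3}$$

This covers Lebesgue measure, counting measure on a lattice, and every finite measure.

### 2.2. The EM iteration and its asymptotic convergence rate

Let $h_i=\alpha_iP_i/P$ be the posterior probability of the $i$th component. Given a sample $x^{(1)},\dots,x^{(N)}$, one EM step $\Phi^+=G(\Phi)$ is

$$\alpha_i^+=\frac1N\sum_{l=1}^Nh_i(x^{(l)}),\qquad \phi_i^+=\frac1{N\alpha_i^+}\sum_{l=1}^Nh_i(x^{(l)})\,t_i(x^{(l)}),$$

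with $h_i$ computed at the current $\Phi$. Let $\Phi^N$ be the strongly consistent solution of the likelihood equations. Redner and Walker [9] showed that, as $N\to\infty$, the Jacobian $G'(\Phi^N)$ tends almost surely to

$$J=I-QR.\tag{4}$$

Here $Q=\mathrm{diag}(Q_1,\dots,Q_K)$ and $R=(R_{ij})$ are the block matrices given by

$$Q_i=\begin{pmatrix}\alpha_i&0\\0&\alpha_i^{-1}\Pi_i\end{pmatrix},\qquad R_{ij}=E(h_ih_jv_iv_j^{\mathrm T}),\qquad v_i(x)=\begin{pmatrix}\alpha_i^{-1}\\ \Pi_i^{-1}(t_i(x)-\phi_i)\end{pmatrix}.$$

Up to the order of the coordinates, which affects neither norms nor eigenvalues, $J$ is the matrix denoted $E(G'(\Phi^*))$ in [7]. The asymptotic convergence rate $r$ is its spectral radius, so $r\le\|J\|$. The result of [9] serves only to interpret $J$. Our proof, like that of [7], starts from Eq. (4).

## 3. The main result

### 3.1. The measure of the overlap

Following [7,8], put

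$$\gamma_{ij}=\delta_{ij}h_i-h_ih_j,\qquad e_{ij}=E|\gamma_{ij}|,\qquad e=\max_{i,j}e_{ij},$$

where $\delta_{ij}$ is the Kronecker symbol. The letter $e$ always denotes this overlap measure. Since $\sum_jh_j=1$, we have

$$\gamma_{ij}=-h_ih_j\quad(i\ne j),\qquad \gamma_{ii}=\sum_{j\ne i}h_ih_j.\tag{5}$$

In particular $e=\max_ie_{ii}$, and taking the maximum over $i\neq j$ instead would change $e$ by a factor of at most $K-1$.

### 3.2. Regular conditions

The true parameter varies subject to the four conditions of [7]. In them, $\alpha,\beta,B,T,\zeta,\delta>0$ and $\tau_1,\tau_2\ge0$ are fixed.

(1) *Mixing proportions*: $\alpha_i\ge\alpha$ for every $i$.

(2) *Covariance matrices*: $\lambda=\max_i\lambda_i$ is at most $B$, and every eigenvalue of every $\Sigma_i$ is at least $\beta\lambda$.

(3) *Mean vectors*: $D=\min_{i\ne j}\|m_i-m_j\|$ satisfies $D\ge T$ and $D\ge\zeta\max_{i,j}\|m_i-m_j\|$.

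(4) *Fisher information matrices*: $\|\Pi_i^{-1}\|\le\delta(1+\|m_i\|)^{\tau_1}\lambda_i^{-\tau_2}$ for every $i$.

Condition (4) is slightly weaker than in [7], which has $\|m_i\|$ in place of $1+\|m_i\|$. We also set

$$M=\max_i\|m_i\|,\qquad A=1+M/D.$$

The argument of [7] takes place in the regime where $A$ is bounded. It relies on the inequality $\|m_i\|\le T'\|m_i-m_j\|$ for $i\ne j$, with $T'$ constant (Eq. (23) there), which gives $A\le1+T'/\zeta$. That inequality is presented as a consequence of Conditions (1)–(3). It is really a further assumption, because those conditions are unchanged by a common translation of the means.

We shall prove a bound that holds for every value of $A$. The next proposition shows that neither the dependence on $A$ nor the restriction on $\mu$ can be omitted, whatever proof is used. It is proved in the Appendix and plays no part in the proof of the main theorem.

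**Proposition 1.** *There are families of two-component mixtures on $R$, satisfying Eq. (2) and Conditions (1)–(4) with fixed constants, along which $e\to0$ while $r$ stays bounded away from zero. Such a family can be chosen in either of the following ways:*

(i) *$\mu$ is Lebesgue measure, and $A$ is unbounded;*

(ii) *$A$ is bounded, and $\mathrm d\mu=\exp(|x|)\,\mathrm dx$.*

### 3.3. The main theorem

From now on, $C$ and $c$ denote positive constants that may change from line to line and depend on neither $\Phi^*$ nor $x$. A subscript indicates dependence on a further parameter.

**Theorem 1.** *For the mixtures of Section 2.1 under Conditions (1)–(4), there is a constant $q$ such that, for every $0<\varepsilon<1$,*

$$r\le\|J\|\le C_\varepsilon A^q\,e^{1-\varepsilon}.\tag{6}$$

*In particular, if $e\to0$ with $A$ bounded, then for every $\varepsilon>0$ we have $r\le\|J\|=o(e^{1-\varepsilon})$, and hence $r\le\|J\|=o(e^{0.5-\varepsilon})$.*

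The last assertion is the main theorem of [7]. Since Eq. (6) holds at every admissible parameter, we need no information on the way in which the overlap becomes small.

**Proof of Theorem 1.** (a) *The computation of $J$*: Since $h_iP=\alpha_iP_i$, and $t_i-\phi_i$ has mean zero and covariance $\Pi_i$ under $P_i$,

$$E(h_iv_iv_i^{\mathrm T})=\alpha_iE_i(v_iv_i^{\mathrm T})=\mathrm{diag}(\alpha_i^{-1},\,\alpha_i\Pi_i^{-1})=Q_i^{-1}.\tag{7}$$

The blocks of $J=Q(Q^{-1}-R)$ are therefore

$$J_{ij}=Q_iE(\gamma_{ij}v_iv_j^{\mathrm T})=E(\gamma_{ij}u_iv_j^{\mathrm T}),\qquad u_i=Q_iv_i=\begin{pmatrix}1\\ \alpha_i^{-1}(t_i-\phi_i)\end{pmatrix}.\tag{8}$$

(b) *The growth of $u_i$ and $v_i$*: We measure everything against the single function

$$s(x)=(1+\|x\|+M)(B/\lambda)^\nu.$$

By Condition (2), $1+\|x\|+M\le s$ and $\lambda_i^{-\nu}\le Cs$. Thus $\|t_i(x)\|$, $w(x)\lambda_i^{-c_1}$ and, by Condition (4), $\|\Pi_i^{-1}\|$ are each at most a constant times a fixed power of $s$.

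The same is true of $\|\phi_i\|$. To see this, choose $l>0$ with $\|t_i(y)\|w(y)\le C(1+\|y\|)^{l-\kappa}$. We have $1+\|y\|\le(1+M)(1+\|y-m_i\|)$. Since $\lambda_i\le B$, the product of $(1+\|y-m_i\|)^l$ with the exponential in Eq. (2) is at most $C$. Hence

$$\|\phi_i\|\le\int\|t_i\|P_i\,\mathrm d\mu\le C\lambda_i^{-c_1}(1+M)^l\int(1+\|y\|)^{-\kappa}\,\mathrm d\mu\le C\lambda_i^{-c_1}(1+M)^l.$$

With Condition (1), we obtain a constant $k>0$ such that, for all $i$ and $x$,

$$\|u_i(x)\|,\quad\|v_i(x)\|,\quad w(x)\lambda_i^{-c_1}\ \le\ Cs(x)^k.\tag{9}$$

(c) *The decay of $\gamma_{ij}P$*: Fix $x$ and $i\ne j$. One of $m_i,m_j$ is at distance at least $D/2$ from $x$, say $z=\|x-m_i\|\ge D/2\ge T/2$. Then

$$1+\|x\|+M\le1+2M+z\le(2/T+4M/D+1)z\le CAz,$$

so $z/\lambda_i^\nu\ge z/\lambda^\nu\ge cs/A$. For every $p>0$ we have $\exp(-\rho\xi^{c_2})\le C_p\xi^{-p}$ on $\xi>0$. Eqs. (2) and (9) therefore give

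$$h_ih_jP\le P_i\le C_p\,s^k(A/s)^p.$$

The two ends of this inequality are symmetric in $i$ and $j$, so it does not matter which mean was the distant one. By Eq. (5), for all $x$ and all $i,j$, equal or not,

$$|\gamma_{ij}|P\le C_pA^p\,s^{k-p}.\tag{10}$$

Now take $p=2k/\varepsilon+k+\kappa$. By Eqs. (8) and (9), Hölder's inequality for the measure $|\gamma_{ij}|P\,\mathrm d\mu$, and Eq. (10),

$$\|J_{ij}\|\le C\int s^{2k}|\gamma_{ij}|P\,\mathrm d\mu\le C\,e_{ij}^{1-\varepsilon}\Big(\int s^{2k/\varepsilon}|\gamma_{ij}|P\,\mathrm d\mu\Big)^{\varepsilon}\le C_\varepsilon\,e^{1-\varepsilon}A^{p\varepsilon}\Big(\int s^{-\kappa}\,\mathrm d\mu\Big)^{\varepsilon}.$$

The last integral is at most $C$ by Eq. (3), and $p\varepsilon\le3k+\kappa$. Summing over the $K^2$ blocks proves Eq. (6) with $q=3k+\kappa$. The remaining assertions follow by applying Eq. (6) with a smaller $\varepsilon$. □

**Remark.** The exponent 1 cannot be increased. By Eq. (8), $J=QH$, where $H$ is the symmetric matrix with blocks $E(\gamma_{ij}v_iv_j^{\mathrm T})$. Thus $J$ is similar to $Q^{1/2}HQ^{1/2}$, and $r\ge g^{\mathrm T}Hg/g^{\mathrm T}Q^{-1}g$ for every vector $g\neq0$. Taking $g$ supported on the $i$th block and using Eq. (7), we get

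$$r\ge\frac{E(\gamma_{ii}\psi^2)}{\alpha_iE_i(\psi^2)}\quad\text{for every nonzero affine function }\psi\text{ of }t_i.\tag{11}$$

The choice $\psi=1$ gives $r\ge\max_ie_{ii}/\alpha_i\ge e$. This argument uses only part (a), so it holds for any $\mu$ and any $A$.

## 4. A special case: Gaussian mixtures

For Gaussian components, $\mu$ is Lebesgue measure and $t_i(x)=(x,-\frac12xx^{\mathrm T})$. We regard the second entry as an element of the space of symmetric matrices with the Frobenius norm $\|\cdot\|_F$.

**Lemma 1.** *Gaussian components that satisfy Condition (2) also satisfy Eq. (2) and Condition (4).*

**Proof.** The eigenvalues of $\Sigma_i$ lie in $[\beta\lambda_i,\lambda_i]$. Hence

$$P_i(x)\le(2\pi\beta\lambda_i)^{-n/2}\exp\big(-\|x-m_i\|^2/(2\lambda_i)\big),$$

which has the form of Eq. (2). Next let $g=(b,S)$, with $b\in R^n$ and $S$ symmetric. The variance of $b^{\mathrm T}X-\frac12X^{\mathrm T}SX$ under $P_i$ is

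$$g^{\mathrm T}\Pi_ig=(b-Sm_i)^{\mathrm T}\Sigma_i(b-Sm_i)+\tfrac12\mathrm{tr}(S\Sigma_iS\Sigma_i)\ge c\lambda_i^2\big(\|b-Sm_i\|^2+\|S\|_F^2\big),$$

where we used $\lambda_i\le B$. Since $\|g\|\le(1+\|m_i\|)\,\|(b-Sm_i,S)\|$, it follows that $\|\Pi_i^{-1}\|\le C(1+\|m_i\|)^2\lambda_i^{-2}$. □

In this case the rate itself can be bounded without reference to $A$.

**Theorem 2.** *For Gaussian mixtures under Conditions (1)–(3), Eq. (6) holds. Moreover, for every $0<\varepsilon<1$ and whatever the value of $A$,*

$$e\le r\le C_\varepsilon\,e^{1-\varepsilon}.$$

**Proof.** Lemma 1 and Theorem 1 give Eq. (6), and the Remark gives $r\ge e$. A translation of $x$ acts on each $t_i$ by an invertible affine map. By Eq. (8), translating the mixture therefore replaces $J$ by a similar matrix. It preserves $r$, $e$ and Conditions (1)–(3). We may thus assume $m_1=0$, and then $A\le1+1/\zeta$ by Condition (3). □

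## 5. Conclusions

Every block of the limiting EM Jacobian is the integral of a factor that grows at most polynomially in $s$ against an overlap density that decays faster than any power of $s$. Hölder's inequality turns these two facts into the theorem of Ma and Xu. In their setting it also shows that the asymptotic convergence rate lies between $e$ and $C_\varepsilon e^{1-\varepsilon}$, so the rate is of first order in the overlap up to an arbitrarily small loss in the exponent.

## Appendix

**Proof of Proposition 1.** We give each component a small distant bump that carries a fixed share of its variance, and place the two small bumps at the same point. For large $L$, let

$$F(y)=\exp\Big(-\frac{y^2(y-L)^2}{L^2}+\frac{2\log L}{L}(y-L)\Big).$$

We have $0<2\log L/L\le1$. Also $y^2/L^2\ge1/4$ for $y\ge L/2$, and $(y-L)^2/L^2\ge1/4$ for $y\le L/2$. Hence

$$F(y)\le C\exp(-2|y-L|)\quad(y\ge L/2),\qquad F(y)\le CL^{-2}\exp(-2|y|)\quad(y\le L/2).\tag{12}$$

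Directly from the definition,

$$F(y)\ge c\quad(|y-L|\le1),\qquad F(y)\ge cL^{-2}\quad(|y|\le1).\tag{13}$$

So $c\le\int F\,\mathrm dy\le C$, and the density $f=F/\int F\,\mathrm dy$ obeys the same bounds. By Eq. (12), $\int(y-L)^2f\,\mathrm dy\le C$. Thus $f$ has mean $L+O(1)$ and variance $\lambda\le C$, while Eq. (13) gives $\lambda\ge c$.

Mix, with equal weights, the two laws with Lebesgue densities $f_1(x)=f(x-x_0)$ and $f_2(x)=f(x_0-x)$. The two cases are as follows.

(i) Take $x_0=\exp(L)$, $\omega(x)=1+x^2$, $\mathrm d\mu=\mathrm dx$ and $P_i=f_i$.

(ii) Take $x_0=2L$, $\omega(x)=\exp(|x|)$, $\mathrm d\mu=\omega\,\mathrm dx$ and $P_i=f_i/\omega$.

In each case the $P_i$ belong to a fixed exponential family with statistic $t(x)=(x,x^2,x^3,x^4)^{\mathrm T}$. Their means are $m_i=x_i+O(1)$, where $x_1=x_0+L$ and $x_2=x_0-L\ge L$. Conditions (1)–(3) therefore hold. As $L\to\infty$, we have $A\to\infty$ in case (i) and $A\to5/2$ in case (ii).

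*The envelope.* Put $y=x-x_0$ for $i=1$ and $y=x_0-x$ for $i=2$, so that $|y-L|=|x-x_i|$. Since $x_0\le|x|+|y|$, in both cases $\exp(L)\le\omega(x)\exp(|y|)$. It follows that

$$\exp(-2|y|)\le\exp(L-|y|-|y-L|)\le\omega(x)\exp(-|y-L|).$$

With Eq. (12) and $\omega\ge1$, this gives $f_i(x)\le C\omega(x)\exp(-|x-m_i|)$. As $c\le\lambda\le C$, Eq. (2) holds with $c_1=c_2=\nu=1$ and a small fixed $\rho$. The polynomial $w$ is $C(1+x^2)$ in case (i) and a constant in case (ii).

*Condition (4).* For $g\in R^4$, write $g^{\mathrm T}t(x)=\sum_{j=0}^4g_j'(x-x_i)^j$. Expanding the powers shows that $\|g\|^2\le Cx_i^6\sum_{j\ge1}g_j'^2$. On $[x_i-1,x_i+1]$ we have $f_i\ge c$. By the equivalence of norms on polynomials of degree at most four,

$$g^{\mathrm T}\Pi_ig\ge c\min_{a\in R}\int_{-1}^1\Big(a+\sum_{j=1}^4g_j'y^j\Big)^2\mathrm dy\ge c\sum_{j=1}^4g_j'^2.$$

Hence $\|\Pi_i^{-1}\|\le C|m_i|^6$, which is Condition (4) even in the form given in [7].

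*The overlap and the rate.* In both cases

$$h_1h_2P\,\mathrm d\mu=\frac{f_1f_2}{2(f_1+f_2)}\,\mathrm dx,$$

and the density on the right lies between $\frac14\min(f_1,f_2)$ and $\frac12\min(f_1,f_2)$. By Eq. (12),

$$e\le\int_{-\infty}^0f\,\mathrm dy\le CL^{-2}\to0.$$

On $|x-x_0|\le1$, however, $\min(f_1,f_2)\ge cL^{-2}$ by Eq. (13), and $(x-m_1)^2\ge cL^2$. Eq. (11) with $\psi=x-m_1$ now gives

$$r\ge\frac{2}{\lambda}\,E\big(h_1h_2(X-m_1)^2\big)\ge c>0.\qquad\square$$
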